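# Backpropagation on the Simplest XOR Network Reaches Zero Error with Probability One

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the sigmoid network with one hidden unit and direct connections from the inputs to the output learns the XOR problem. We prove that batch backpropagation, with any momentum parameter in [0,1) and a sufficiently small constant learning parameter, converges to zero error from almost all initial weights in a given bounded set. The absence of local minima does not imply this: the weights might diverge, and degenerate saddle points might attract a set of positive volume. Both possibilities are excluded, the second by a general theorem on the avoidance of degenerate saddle points. The result extends to d+2 patterns in d dimensions, where, apart from exceptional desired outputs, learning succeeds with probability one if and only if the patterns are in convex position.

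## 1 Introduction

Since the experiments of Rumelhart, Hinton and Williams [13], XOR has been the standard illustration that backpropagation can train a hidden unit. Sprinkhuizen-Kuyper and Boers [17] proved that the smallest network for this problem has no local minima with positive error. Since its saddle points fill no volume, they concluded that backpropagation with momentum finds a solution with probability one.

That conclusion does not follow from their theorem. What matters is the volume of the set of starting points from which learning fails. Gradient descent on $x^3$ converges to the saddle point 0 from every small $x>0$, and gradient descent on $e^{-x}$ runs off to infinity. A proof of convergence has to deal with three obstacles:

- local minima,
- infinite weights and
- saddle points.

This paper gives such a proof, for the network, patterns and batch algorithm of [17] (theorem 6.1 and corollary 6.2). Most convergence theorems for nonlinear networks, including those for XOR-like data, use many hidden units or a particular distribution of the initial weights, and hold with high probability [e.g. 3, 4, 5]. Closer in form is a theorem of Li, Li, Wu and Wang [10], which covers almost every initialization of the population gradient flow for two ReLU neurons. We know of no earlier result of this kind for XOR.

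### 1.1 Local minima

The smallest number of points in general position in $\mathbb R^d$ that can form a problem which is not linearly separable is $d+2$. One hidden unit suffices to represent all such problems, and we treat them together. If one pattern lies inside the simplex formed by the others, there is a local minimum that traps an open set of initial weights. If the patterns are in convex position, as they are for XOR, learning succeeds with probability one.

### 1.2 Infinite weights

The XOR network with two hidden units and no direct connections has local minima at infinity [18]. In the present network, too, the gradient can tend to zero at positive error when the hidden unit saturates. We prove that every trajectory of the gradient flow nevertheless has finite length.

The output weights are controlled by a distance function of the kind used in the perceptron convergence theorem, and by Shamir [14] for networks with direct connections. The hidden weights are controlled by comparing the remaining error with the degree of saturation. The passage to discrete steps follows ideas of Absil, Mahony and Andrews [1], Josz [6], and Josz, Lai and Li [7].

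### 1.3 Saddle points

A saddle point is *strict* if its Hessian has a negative eigenvalue. Strict saddle points are almost surely avoided, without momentum [9] and with it [12]. The XOR network also has whole curves of saddle points with a positive semidefinite Hessian. The most degenerate one is the origin, near which the weights are usually initialized.

For the gradient flow, Achour, Hryniewicz and Westdickenberg [2] treat certain non-strict saddle points by blowing them up, an idea also familiar from work on Thom's gradient conjecture [8]. Our theorem A.3 uses a related rescaling. It applies to discrete steps with momentum, started from rest, and to manifolds of degenerate saddle points.

Section 2 describes the problems and the algorithm. Section 3 contains estimates for the transfer function. The stationary points are classified in section 4. In section 5 it is proved that the weights converge, and in section 6 that the limit is almost surely a solution. Section 7 contains the conclusions. A computation for XOR and two general theorems are given in the appendix.

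## 2 The XOR problem and its analogues in higher dimensions

Let $X_1,\dots,X_{d+2}\in\mathbb R^d$ be patterns, any $d+1$ of which are affinely independent. Let $A$ be the matrix with rows $(1,X_i)$. The weights are $\theta=(u,v,w)$. Here $w\in\mathbb R^{d+1}$ leads from the threshold unit and the inputs to the hidden unit, $u\in\mathbb R^{d+1}$ leads from them to the output unit, and $v\in\mathbb R$ leads from the hidden unit to the output unit. With $f(x)=1/(1+e^{-x})$ applied to each component, put

$$z=Aw,\qquad h=f(z),\qquad q=Au+vh .$$

The output for pattern $i$ is $f(q_i)$, and the desired output is $y_i\in(0,1)$. For multiplicities $a_i>0$ the error is

$$E(\theta)=L(q)=\sum_i a_i\ell_i(q_i).$$

We allow both the quadratic error and the entropic error:

$$\ell_i(x)=\tfrac12(f(x)-y_i)^2\qquad\text{or}\qquad \ell_i(x)=y_i\log\frac{y_i}{f(x)}+(1-y_i)\log\frac{1-y_i}{1-f(x)} .$$

Write $q_i^*=f^{-1}(y_i)$. In both cases $\ell_i'(x)$ has the sign of $x-q_i^*$, and $\ell_i''(q_i^*)>0$.

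Backpropagation with learning parameter $\alpha>0$ and momentum parameter $\beta\in[0,1)$ is the iteration

$$\Delta_{t+1}=-\alpha\nabla E(\theta_t)+\beta\Delta_t,\qquad \theta_{t+1}=\theta_t+\Delta_{t+1}, \tag{2.1}$$

with $\Delta_0=0$ unless stated otherwise. The gradient flow is $\dot\theta=-\nabla E(\theta)$.

Let $n$ be a unit vector with $A^Tn=0$. Then all $n_i\ne0$, $\sum n_i=0$, and the range of $A$ is $n^\perp$. The patterns are in *convex position* if none lies in the convex hull of the others. This holds exactly when $n$ has at least two components of each sign. For XOR the patterns are $(0,0),(0,1),(1,0),(1,1)$, with $y=(0.1,0.9,0.9,0.1)$ and $n=\frac12(1,-1,-1,1)$.

We make two assumptions throughout. Both concern the network *without* its hidden unit.

- **(H1)** It cannot solve the problem exactly: $c^*:=n\cdot q^*\neq0$.
- **(H2)** Its error $u\mapsto L(Au)$ has a nonsingular Hessian at each stationary point.

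For XOR, (H1) is clear. For the entropic error, (H2) always holds, since $\ell_i''>0$. For the quadratic error and XOR with equal multiplicities, (H2) is theorem A.1. For any patterns and multiplicities, both assumptions hold for almost all $y$. Indeed, the derivative of $\nabla_uL(Au)$ with respect to $y$ is surjective, so (H2) follows from the parametric form of Sard's theorem.

Below, $k$ and $C$ denote small and large positive constants, which may change from line to line.

## 3 The transfer function and the hidden unit

The direct connections cannot change the component of $q$ along $n$. This component is

$$c=n\cdot q=v\varphi(w),\qquad \varphi(w)=\sum_i n_if(z_i).$$

In this section $\varphi$ is compared with its gradient, uniformly in $w$. Saturation is measured by

$$\mu(w)=\sum_i f'(z_i).$$

Since $|f''|\le f'$, we have $|\nabla\log\mu|\le C_1$ for a constant $C_1$.

Put $s=\min|z_i|$, $b=\max|z_i|$, $\hat b=\min(1,b)$ and $\delta=\min(1,b-s)$. Then $\delta\le\hat b$, and $\mu$ is comparable to $f'(s)$. We have $\nabla\varphi=A^T(n_if'(z_i))_i$, and the kernel of the map $x\mapsto A^T(n_ix_i)_i$ consists of the constant vectors. So $|\nabla\varphi|$ is comparable to

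$$f'(s)-f'(b)=f'(s)\,\frac{\cosh b-\cosh s}{1+\cosh b}.$$

As $\cosh b-\cosh s\ge\frac\delta2\sinh(b-\frac\delta2)$, it follows that

$$|\nabla\varphi|\ge k\mu\hat b\delta . \tag{3.1}$$

Moreover, $\nabla\varphi=0$ exactly when all $|z_i|$ are equal. Since $n\cdot z=0$, these points form finitely many *singular lines*

$$z=s\varepsilon,\qquad \varepsilon\in\{-1,1\}^{d+2},\quad n\cdot\varepsilon=0 .$$

On these lines $\varphi=0$, because $f-\frac12$ is odd.

Next we show that

$$|\varphi|\le C\mu\hat b\delta^2\qquad\text{if } b-s\le1 . \tag{3.2}$$

Write $z=s\varepsilon+x$ with signs $\varepsilon_i$ and $|x_i|\le\delta$.

- If $n\cdot\varepsilon=0$, then also $n\cdot x=0$. The terms of order 0 and 1 in the Taylor expansion of $\varphi$ about $s\varepsilon$ vanish. Now (3.2) follows from $|f''|\le C\mu\hat b$ on $[s,b]$.
- If $n\cdot\varepsilon\ne0$, then $n\cdot z=0$ gives $s\le C\delta$. Hence $b\le C\delta$ and $\mu\ge k$. The expansion $f(z_i)=\frac12+\frac14z_i+O(b^3)$ gives $|\varphi|\le Cb^3$, which implies (3.2).

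Finally, $f(z_i)$ differs from 0 or 1 by $O(\mu)$. So $\varphi$ differs by $O(\mu)$ from a sum of some of the $n_i$. Let $2k_0$ be the smallest nonzero absolute value of such a sum. If $|\varphi|<k_0$, then either the sum is zero or $C\mu\ge k_0$. In both cases $|\varphi|\le C\mu$. Together with (3.1) and (3.2) this gives:

**Conclusion:** *If $|\varphi|<k_0$, then*

$$|\varphi|\le C\mu,\qquad |\nabla\varphi|\ge k\mu^{1/3}|\varphi|^{2/3}. \tag{3.3}$$

*Near a nonzero point of a singular line, $|\nabla\varphi|\ge k|\varphi|^{1/2}$.*

A sum of two nonnegative numbers is at least any weighted geometric mean of them. Hence, for $|\varphi|<k_0$,

$$|\varphi|+|v||\nabla\varphi|\ \ge\ |\varphi|^{1/4}\big(|v||\nabla\varphi|\big)^{3/4}\ \ge\ k\mu^{1/4}|c|^{3/4}. \tag{3.4}$$

## 4 The stationary points

In this section the stationary points are determined. For patterns in convex position, those with positive error turn out to be either strict saddle points or degenerate saddle points of a controllable kind.

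Write $\rho=\nabla L(q)=\lambda n+\xi$ with $\xi\perp n$. Then

$$\nabla_uE=A^T\xi,\qquad \partial_vE=\lambda\varphi+h\cdot\xi,\qquad \nabla_wE=v\big(\lambda\nabla\varphi+A^T(f'(z_i)\xi_i)_i\big).$$

It follows that

$$|\xi|+|\lambda\varphi|\le C|\nabla E|,\qquad |\lambda v||\nabla\varphi|\le C(1+|v|)|\nabla E| . \tag{4.1}$$

At a stationary point $\xi=0$. If also $\lambda=0$, then $q=q^*$ and $E=0$. At such a solution $\varphi\ne0$ by (H1), so in a neighbourhood

$$|\nabla E|\ge k|\rho|\ge k\sqrt E . \tag{4.2}$$

If $\lambda\neq0$, then $\varphi=0$ and $v\nabla\varphi=0$. So $c=0$, and $q$ belongs to the set $Q$ of stationary points of $L$ restricted to $n^\perp$.

At a point of $Q$ we have $\lambda\ne0$ by (H1). The numbers $n_i(q_i-q_i^*)$ then all have the sign of $\lambda$, and their sum is $-c^*$. So $Q$ is compact, and by (H2) it is finite. In particular, $E$ has finitely many stationary values.

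Let $q^\circ=Au^\circ\in Q$, with $\nabla L(q^\circ)=\lambda^\circ n$. By (H2), $(\xi,c)$ are local coordinates for $q$ near $q^\circ$. Therefore

$$L(q)-L(q^\circ)=\lambda^\circ c+O(|\xi|^2+c^2),\qquad (q-q^\circ)\cdot\rho=\lambda^\circ c+O(|\xi|^2+c^2). \tag{4.3}$$

Define $\tilde u$ by $q=A\tilde u+cn$. Since $\tilde u-u$ is an analytic function of $(v,w)$, we may use $(\tilde u,v,w)$ as coordinates. Near a stationary point $\theta^\circ$ with $q=q^\circ$,

$$E=L(A\tilde u)+c\,\big(\lambda^\circ+O(|\theta-\theta^\circ|)\big). \tag{4.4}$$

Both $c$ and $\nabla c$ vanish at $\theta^\circ$. So the Hessian of $E$ there consists of two diagonal blocks: the Hessian of $L(A\tilde u)$, and $\lambda^\circ\nabla^2c$. If the first block is not positive definite, then $\theta^\circ$ is a strict saddle point by (H2).

For the rest of this section we assume that the first block is positive definite and that the patterns are in convex position.

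### 4.1 The strict saddle points

If $\nabla\varphi\ne0$, then $v=0$, and the Hessian of $v\varphi$ is indefinite.

Otherwise $z=s\varepsilon$ lies on a singular line. For $s\ne0$ the second order part of $\varphi$, in a displacement $x\in n^\perp$ of $z$, is

$$\varphi_2(x)=\tfrac12f''(s)\sum_i n_i\varepsilon_ix_i^2 .$$

At least two of the numbers $n_i\varepsilon_i$ are positive and at least two are negative. For constant $\varepsilon$ this is convex position. For any other $\varepsilon$, the $n_i$ sum to zero on each of the sets $\{\varepsilon_i=1\}$ and $\{\varepsilon_i=-1\}$, so each set supplies both signs.

Every pair of indices supports a nonzero vector of $n^\perp$. Hence $\varphi_2$ is indefinite, and the point is a strict saddle point if $v\ne0$.

### 4.2 The degenerate saddle points

Let $\theta^\circ$ be a stationary point of an analytic function $E$, whose Hessian is positive semidefinite with kernel $K\ne0$. For small $x\in K$, the function $E(\theta^\circ+x+\cdot)$ has a unique minimum point $\psi(x)$ near the origin of $K^\perp$. The function $\psi$ is analytic, and $\psi(x)=O(|x|^2)$. The *reduced error* is

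$$\bar E(x)=E(\theta^\circ+x+\psi(x))-E(\theta^\circ).$$

We call $\theta^\circ$ *tame of order $\nu\ge3$* if the lowest nonzero homogeneous part $p$ of $\bar E$ has degree $\nu$, and

- **(T1)** $|\nabla E|\ge k|E-E(\theta^\circ)|^{1-1/\nu}$ near $\theta^\circ$;
- **(T2)** the Hessian of $p$ has a negative eigenvalue at every point where $p>0$.

The stationary points not yet treated are listed in table 1. There $(\bar v,x)$ is the displacement of $(v,z)$, and $\varphi_3(x)=\frac16f'''(0)\sum n_ix_i^3$.

**Table 1: The degenerate stationary points belonging to one point of $Q$**

| Case | Position | Shape | $\nu$ | Lowest part $c_\nu$ of $c$ |
|---|---|---|---|---|
| 1 | $v\ne0,\ z=0$ | curves | 3 | $v\,\varphi_3(x)$ |
| 2 | $v=0,\ z=s\varepsilon\ne0$ | curves | 3 | $\bar v\,\varphi_2(x)$ |
| 3 | $v=0,\ z=0$ | point | 4 | $\bar v\,\varphi_3(x)$ |

These forms are nonzero. For $\varphi_3$ this follows because its derivative in the direction $(1,\dots,1)$ is a nonzero multiple of the indefinite form $\sum n_ix_i^2$.

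In each case $K$ is the tangent space of the manifold $\tilde u=u^\circ$, with coordinates $(\bar v,x)$. We claim that $p=\lambda^\circ c_\nu$. The minimum that defines $\bar E$ is bounded below by using $L(A\tilde u)\ge L(q^\circ)$ in (4.4). It is bounded above by evaluating (4.4) at the point of the same translate of $K^\perp$ where $\tilde u=u^\circ$. Both points differ from the given point of $\theta^\circ+K$ by terms of second order. So both bounds equal $\lambda^\circ c_\nu$ up to terms of order $\nu+1$.

For (T1), equations (4.1) and (4.3) give

$$|\nabla E|\ge k\big(|\xi|+|\varphi|+|v||\nabla\varphi|\big),\qquad |E-E(\theta^\circ)|\le C\big(|\xi|^2+|c|\big).$$

It remains to show that $|\varphi|+|v||\nabla\varphi|\ge k|c|^{1-1/\nu}$. In case 1 this follows from (3.3), and in case 3 from (3.4). In case 2 the left side is at least $k|\varphi|^{1/3}(|v||\varphi|^{1/2})^{2/3}=k|c|^{2/3}$.

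For (T2), suppose that the Hessian of $p$ is positive semidefinite at some point. Any direction in which the second derivative vanishes then lies in its kernel.

- In case 1, $(1,\dots,1)$ is such a direction, since $\sum n_ix_i=0$. So $(n_ix_i)_i$ is orthogonal to $n^\perp$. Then $x$ is a constant vector, and $p=0$.
- In cases 2 and 3, the direction of $\bar v$ is such a direction. So the gradient of $\varphi_2$, respectively $\varphi_3$, vanishes at $x$. By homogeneity, $p=0$.

This proves:

**Theorem 4.1** *For patterns in convex position, every stationary point with $E>0$ is a strict saddle point or is tame. The tame points form finitely many manifolds, on each of which the order and the rank of the Hessian are constant.*

## 5 The weights always converge

This section does not use convex position. We first bound the length of a trajectory of the gradient flow, and then transfer the result to (2.1).

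### 5.1 The gradient flow

A trajectory exists for all $t\ge0$, because its length up to time $t$ is at most $\sqrt{tE(\theta(0))}$. Let $E^\circ$ be the limit of the error, and put $e=E-E^\circ$. We may assume that $e>0$ at all times, since otherwise the trajectory is at rest. From $\dot e=-|\nabla E|^2$ it follows that

$$\int_0^\infty|\nabla E|^2e^{-\gamma}\,dt<\infty\qquad(0\le\gamma<1). \tag{5.1}$$

Choose $r>0$ so small that the closed balls of radius $2r$ about the points of $Q$ are disjoint, and that no point in them, except possibly a centre, has both $\xi=0$ and $L=E^\circ$. This is possible by (4.3).

**Three kinds of times.** We claim that, for a suitable $k$, every sufficiently late time is of one of the following kinds:

- **(a)** $|\xi|\ge e^{2/3}$;
- **(b)** $\operatorname{dist}(q,Q)>2r$ and $|\lambda c|\ge k\sqrt e$;
- **(c)** $|q-q^\circ|<r$ for some $q^\circ\in Q$, with $|\lambda|\ge k$, $\ e/2\le\lambda c\le2e$ and $(q-q^\circ)\cdot\rho\ge e/2$.

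Take any sequence of times tending to infinity at which $|\xi|<e^{2/3}$. It suffices to find a subsequence on which (b) or (c) holds with a fixed $k$. We may assume that $q$ converges in $[-\infty,\infty]^{d+2}$.

Suppose that some $q_j$ has an infinite limit. This can only happen for the quadratic error, since the entropic error would tend to infinity. Then $\rho_j\to0$, hence $\lambda\to0$ and $\rho\to0$. So each $q_i$ tends to $q_i^*$ or to $\pm\infty$. A component of the first type contributes $O(\rho_i^2)$ to $e$. A component of the second type contributes $a_i(\ell_i(q_i)-\ell_i(\pm\infty))\le-k|\rho_i|$. Thus

$$0<e\le C|\rho|^2-k|\rho_j| .$$

Since $n_j\ne0$, we get $|\rho|\le C(|\rho_j|+|\xi|)\le C(|\rho|^2+|\xi|)$. Hence $|\xi|\ge k|\rho|\ge k\sqrt e$, which contradicts $|\xi|<e^{2/3}$.

So $q$ has a finite limit, at which $\xi=0$ and $L=E^\circ$. If $c=0$ there, the limit lies in $Q$, and (4.3) gives (c). If $c\ne0$ there, the limit has distance more than $2r$ from $Q$. Then (b) is clear, unless $\lambda\to0$. In that case $q\to q^*$ and $E^\circ=0$, so $|\rho|\ge k\sqrt e$. Since $|\xi|<e^{2/3}$, we again get (b). This proves the claim.

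**The weights $u$ and $v$.** Let $U(q)$ be a smooth function, supported in the balls of radius $2r$, which equals $u^\circ$ within distance $r$ of each $q^\circ=Au^\circ\in Q$. Put

$$N=1+v^2+|u-U(q)|^2 .$$

Since $|\dot q|\le C(1+|v|)|\nabla E|$, we always have $|\dot N|/N\le C|\nabla E|$.

At times (a), $|\nabla E|\ge ke^{2/3}$. So $|\nabla E|$ is integrable over these times, by (5.1).

At times (b), $U$ vanishes locally, and (4.1) gives $\sqrt N|\nabla E|\ge k|\lambda c|\ge k\sqrt e$. Hence

$$|\dot N|/N\le C|\nabla E|/\sqrt N\le C|\nabla E|^2/\sqrt e,$$

which is integrable.

At times (c), $U=u^\circ$ locally, and

$$\dot N=-2\big(vh+A(u-u^\circ)\big)\cdot\rho=-2(q-q^\circ)\cdot\rho\le-e .$$

Since $\log N\ge0$, it follows that $N$ is bounded and that $e$ is integrable over the times (c). In particular $v$ is bounded. Hence $|\nabla E|\ge k\sqrt e$ at times (b), and $|\nabla E|$ is integrable over these times too.

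**The remaining length.** Among the times (c), those with $|\nabla E|\le2C_1e$ contribute a finite length. So do those with $|\varphi|\ge k_0$, because there $|\nabla E|\ge k$. Let $\mathcal R$ be the set of the other times (c). We have shown that $|\nabla E|$ is integrable outside $\mathcal R$.

On $\mathcal R$ we have $e\le C|v\varphi|<C_0\mu$ for a constant $C_0$, by (3.3). Consider the bounded, locally Lipschitz function of time

$$\Psi=\min(e/\mu,\ C_0)^{1/4}.$$

At all times

$$\frac{d}{dt}\log\frac e\mu\le-\frac{|\nabla E|^2}{e}+C_1|\nabla E| ,$$

so $\dot\Psi\le C|\nabla E|$ almost everywhere. On $\mathcal R$, equations (4.1) and (3.4) give $|\nabla E|\ge k\mu^{1/4}e^{3/4}=ke/\Psi$. Since also $|\nabla E|>2C_1e$ there,

$$\dot\Psi\le-\frac{\Psi|\nabla E|^2}{8e}\le-k|\nabla E|\qquad\text{on }\mathcal R .$$

As $\Psi\ge0$, integration shows that $|\nabla E|$ is integrable over $\mathcal R$ as well. We have obtained:

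**Theorem 5.1** *Every trajectory of the gradient flow has finite length and converges to a stationary point.*

### 5.2 Backpropagation with momentum

We use the inequality of Łojasiewicz [11]: near any point $x^\circ$, a real analytic function $F$ satisfies $|F-F(x^\circ)|^\gamma\le C|\nabla F|$ for some $\gamma\in[\frac12,1)$.

Consider steps inside a ball on which $\|\nabla^2E\|\le\Lambda$. Assume that $\alpha\le1$ and

$$\alpha\Lambda\le(1-\beta)^2/6 . \tag{5.2}$$

Put $V_t=E(\theta_t)+|\Delta_t|^2/(2\alpha)$ and $g_t=(|\Delta_t|+|\Delta_{t+1}|)/\alpha$. Substituting $\alpha\nabla E(\theta_t)=\beta\Delta_t-\Delta_{t+1}$ in Taylor's formula gives

$$V_t-V_{t+1}\ge\frac{1-\beta}{2\alpha}\big(|\Delta_t|^2+|\Delta_{t+1}|^2\big)-\frac\Lambda2|\Delta_{t+1}|^2\ge\frac{1-\beta}8\,\alpha g_t^2 . \tag{5.3}$$

The gradient has norm at most $2g_t$ at both $\theta_t$ and $\theta_{t+1}$. Let $B$ be a small closed ball about a stationary point $\theta^\circ$ with value $E^\circ$. As long as the orbit is in $B$ and $|V-E^\circ|\le1$, both $|V_t-E^\circ|^\gamma$ and $|V_{t+1}-E^\circ|^\gamma$ are at most $Cg_t$. Theorem A.2 then bounds the length of the orbit between times $t_0$ and $t_1$ by

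$$C\big(|V_{t_0}-E^\circ|^{1-\gamma}+|V_{t_1}-E^\circ|^{1-\gamma}\big), \tag{5.4}$$

with $C$ independent of $\alpha$.

Let $3r$ be the radius of $B$. Choose $\epsilon\in(0,1]$ with $2C\epsilon^{1-\gamma}<r$. For small $\alpha$, every step from a point of $B$ with $V\le E^\circ+\epsilon$ is shorter than $r$, because $|\Delta_t|^2\le2\alpha V_t$. Induction on time, using (5.4), now gives:

**Conclusion:** *For all small $\alpha$, an orbit that comes within $r$ of $\theta^\circ$ with $V\le E^\circ+\epsilon$ stays in $B$, either forever or until it reaches the compact set $B^-=B\cap\{E\le E^\circ-\epsilon\}$.*

We deduce that, for every compact set $D$ and every $R$, the orbits with $\theta_0\in D$ and $|\Delta_0|\le R\alpha$ are uniformly bounded for all small $\alpha$. The proof is by induction on the number of stationary values not exceeding $\max_DE$. By compactness it suffices to treat a neighbourhood of one point of $D$.

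By theorem 5.1, the flow from this point converges to some $\theta^\circ$. While an orbit stays in a fixed compact set, (2.1) gives $\Delta_t=O(\alpha)$. Also, $\hat\theta_t=\theta_t+\beta\Delta_t/(1-\beta)$ satisfies

$$\hat\theta_{t+1}=\hat\theta_t-\eta\nabla E(\theta_t),\qquad \eta=\alpha/(1-\beta).$$

This is Euler's method for the flow, up to an error $O(\alpha^2)$ per step. So for small $\alpha$ the orbits from nearby points follow the flow until the conclusion above applies. They then stay in $B$, or reach $B^-$ with $\Delta=O(\alpha)$. The set $B^-$ is empty or has fewer stationary values below its maximal error than $D$ has. This completes the induction.

Now fix a ball of initial weights and a ball containing all its orbits, and let $\alpha$ also satisfy (5.2) on the larger ball. By (5.3), $g_t\to0$. So a limit point $\theta^\circ$ of an orbit is stationary, and $V_t$ decreases to $E(\theta^\circ)$. By (5.4), the length that remains after a late visit close to $\theta^\circ$ is arbitrarily small. Hence the orbit converges.

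If $E(\theta^\circ)=0$, we may take $\gamma=\frac12$ by (4.2). Then (5.3) gives $V_{t+1}\le(1-k\alpha)V_t$, and (5.4) gives a geometric rate for the weights. Thus:

**Theorem 5.2** *Given a ball of initial weights and $\beta\in[0,1)$, for all sufficiently small $\alpha$ the orbits of (2.1) stay in one fixed ball and converge to stationary points. Convergence to a point with $E=0$ is geometric.*

## 6 Zero error is reached with probability one

It remains to decide which stationary points attract a set of positive volume. The answer depends on the position of the patterns.

### 6.1 Patterns in convex position

By theorem 5.2 the weights converge. By theorem 4.1, a limit with positive error is a strict saddle point or lies on one of finitely many manifolds of tame points. By theorem A.3, the initial weights that lead to such limits form a null set. The same argument applies to the flow, using theorem 5.1 and (4.2). This proves the main result:

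**Theorem 6.1** *Let the $d+2$ patterns be in convex position, and assume (H1) and (H2). For every bounded set $D$ of initial weights and every $\beta\in[0,1)$ there is an $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0)$:*

1. *backpropagation (2.1) converges to finite weights from every point of $D$;*
2. *from Lebesgue-almost every point of $D$, the limit has error zero and the convergence is geometric.*

*For the gradient flow, both statements hold with $D$ equal to the whole weight space.*

**Corollary 6.2** *Let the seven initial weights of the simplest XOR network be drawn from any probability density with bounded support. Use the quadratic error with one copy of each pattern, or the entropic error with any multiplicities. Then batch backpropagation, with any $\beta\in[0,1)$ and any sufficiently small $\alpha$, converges with probability one to an exact solution of the XOR problem.*

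### 6.2 Patterns not in convex position

Suppose that $X_1$ lies in the convex hull of the other patterns. We may take $n_1<0$ and all other $n_i>0$. Since $f$ is convex on the negative axis, Jensen's inequality gives $\varphi\ge0$ whenever all $z_i<0$.

The function $L$ attains its minimum on $n^\perp$. For the entropic error this is clear. For the quadratic error, an unbounded minimizing sequence would have a subsequence with $n_iq_i\to\infty$ and $n_jq_j\to-\infty$ for some $i,j$. Give all other components their desired values, and give $q_i,q_j$ large finite values of the same signs with $n\cdot q=0$. The resulting error is smaller than the limit, a contradiction.

Let $q^\circ$ be a minimum point. By (H1), $L(q^\circ)>0$ and $\lambda^\circ\ne0$. Take $w=(-1,0,\dots,0)$ and $v=\lambda^\circ$, and choose $u$ so that $q=q^\circ$. Near this point $\lambda^\circ c\ge0$, so (4.4) gives $E\ge L(q^\circ)$. Hence the set $B^-$ of section 5.2 is empty, and all orbits that start nearby are trapped.

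**Theorem 6.3** *If the patterns are not in convex position, there is a nonempty open set of initial weights from which, for all sufficiently small $\alpha$, the error stays above a positive constant.*

## 7 Conclusions

The statement of [17] that backpropagation with momentum solves XOR with probability one is true for batch learning with a small learning parameter. It requires no extra hidden units, no added noise and no small initial weights. Under (H1) and (H2), the same holds for $d+2$ patterns in any dimension exactly when they are in convex position.

Two facts are needed beyond the absence of local minima. The hidden unit cannot go on saturating forever along a trajectory. And along every orbit that approaches a degenerate saddle point within its centre manifold, there is negative curvature of size $1/t$. Because $\sum1/t$ diverges, this is enough to make the approach unstable. Theorem A.3, which expresses the second fact, applies to any analytic error function.

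The threshold $\alpha_0$ and the time spent near saddle points are not estimated here. On-line learning and networks with more hidden units are not covered. With several hidden units, terms of orders three and four can occur at the same saddle point, and (T1) can then fail.

## APPENDIX: A computation for XOR and two general theorems

We first verify (H2) for XOR. The nine stationary points involved were located in [17]; here we need their nondegeneracy. Then follow a standard length estimate and the theorem on saddle points.

### The XOR problem without the hidden unit

**Theorem A.1** *For XOR with the quadratic error and equal multiplicities, (H2) holds.*

**Proof** Take $a_i=1$ and put $x=(q_1,-q_2,-q_3,q_4)$. Then $L=\frac12\sum(f(x_i)-0.1)^2$ on the hyperplane $\sum x_i=0$. Let $g=(f-0.1)f(1-f)$. At a stationary point all $g(x_i)$ are equal.

The function $g$ takes each value at most twice, and $g'\ne0$ at two distinct points with the same value. Up to order, $x$ is therefore $0$, $(P,P,-P,-P)$ or $(P,P,P,-3P)$, with $P\ne0$. With $r=e^P$ we have

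$$g(P)-g(-P)=\frac{r(r-1)}{(1+r)^3},\qquad g(P)-g(-3P)=\frac{r(r-1)S(r)}{10(1+r^3)^3},$$

where

$$S(r)=9r^6-19r^5+39r^4-30r^3+31r^2-11r+1 .$$

The first identity excludes $(P,P,-P,-P)$. Further,

$$S''(r)=r^2(270r^2-380r+168)+(300r^2-180r+62)>0,$$

because both quadratics have negative discriminant. Since $S(0)>0>S(\frac15)$ and $S(1)>0$, the polynomial $S$ has exactly two real roots. Both are simple and lie in $(0,1)$.

At $x=0$ the Hessian is $g'(0)=\frac1{16}$ times the identity. At $(P,P,P,-3P)$ it is $g'(P)\neq0$ times the identity on the vectors of the hyperplane whose last component is zero. The direction $(1,1,1,-3)$ is orthogonal to these for the Hessian, and the second derivative along it is $3(g'(P)+3g'(-3P))$. This is nonzero because the root is simple. ❑

### A bound on the length of an orbit

**Theorem A.2** (cf. [1]) *Let $0<\gamma<1$, $\tau_t>0$ and $g_t\ge0$. Suppose that for $t_0\le t<t_1$*

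$$V_t-V_{t+1}\ge k\tau_tg_t^2,\qquad \max(|V_t|,|V_{t+1}|)^\gamma\le Cg_t .$$

*Then*

$$\sum_{t=t_0}^{t_1-1}\tau_tg_t\le\frac{C}{k(1-\gamma)}\big(|V_{t_0}|^{1-\gamma}+|V_{t_1}|^{1-\gamma}\big).$$

**Proof** Let $\Gamma(V)=\operatorname{sign}(V)|V|^{1-\gamma}$. If $g_t>0$, then $\Gamma'\ge(1-\gamma)/(Cg_t)$ between $V_{t+1}$ and $V_t$. Hence $\Gamma(V_t)-\Gamma(V_{t+1})\ge k(1-\gamma)\tau_tg_t/C$. This also holds if $g_t=0$. Now sum over $t$. ❑

### Strict and tame saddle points are almost surely avoided

We use two standard facts about a $C^\infty$ local diffeomorphism near a fixed point. Their analogues for flows hold as well.

- **(I)** All forward orbits that stay near the fixed point lie in a $C^1$ manifold. It is tangent to the sum of the generalized eigenspaces for eigenvalues of modulus at most 1 [16, theorem III.7].
- **(II)** Suppose that every eigenvalue is 1 or has modulus less than 1. Then there is a locally invariant *centre manifold* $W$, of any prescribed finite smoothness, tangent to the generalized eigenspace for 1 and containing all nearby fixed points. Projection along the strong stable leaves is a $C^1$ retraction $\pi$ of a neighbourhood onto $W$. It commutes with the map, and its derivative at the fixed point is the spectral projection [15, chapter 5].

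**Theorem A.3** *Let $E$ be any real analytic function. Suppose that the orbits of (2.1) from an open set of initial weights, with $\Delta_0=0$, stay in a closed ball on which (5.2) holds. Then the initial weights in this set whose orbit converges to a strict saddle point form a null set. So do those whose orbit converges to a point of $S$, where $S$ is any smooth submanifold of tame points on which the order and the rank of the Hessian are constant. Both assertions also hold for the gradient flow.*

**Proof** We regard (2.1) as a map of $(\theta,\Delta)$, or of $\theta$ alone if $\beta=0$. It is a local diffeomorphism. By covering the saddle points with countably many neighbourhoods, it suffices to consider orbits that stay near one of them, $\theta^\circ$, from a given time on.

*Step 1: starting from rest.* Call a subspace *horizontal* if it is a graph $\delta\Delta=M\delta\theta$ with $\|M\|\le(1-\beta)/2$. The derivative of one step maps it to the graph of

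$$(\beta M-\alpha\nabla^2E)(I+\beta M-\alpha\nabla^2E)^{-1},$$

which is horizontal by (5.2). Initially $M=0$. So at each time the map $\theta_0\mapsto\theta_t$ is a local diffeomorphism, and the states reached form an immersed manifold with horizontal tangent spaces.

A Hessian eigenvalue $m$ at $\theta^\circ$ gives the map the eigenvalues $\zeta$ with

$$\zeta^2-(1+\beta-\alpha m)\zeta+\beta=0 .$$

They lie inside the unit circle if $m>0$, they are $1$ and $\beta$ if $m=0$, and one of them exceeds 1 if $m<0$. For $\zeta\ge1$, the component of a tangent vector in the eigenspace of $\zeta$ is, up to an isomorphism, the orthogonal projection of

$$\delta\theta+\frac{\beta}{\zeta-\beta}\,\delta\Delta$$

onto the Hessian eigenspace of $m$. This map is surjective on every horizontal subspace, because $\beta\|M\|/(\zeta-\beta)\le\frac12$.

Suppose that $\theta^\circ$ is strict. The horizontal subspaces form a compact set, so near the fixed point none of them is contained in a tangent space of the manifold in (I). The initial weights that reach this manifold at a given time therefore have no point of density, and form a null set. This proves the first assertion.

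Now let $\theta^\circ\in S$. Then (II) applies, and near the fixed point the derivative of $\pi$ is surjective on horizontal subspaces. Preimages of null sets under $C^1$ submersions are null. So it suffices to show that the points *of $W$* whose orbits stay near $\theta^\circ$ and converge to a point of $S$ form a null set in $W$.

*Step 2: the map on $W$.* The manifold $W$ is tangent to $K\times\{0\}$. Parametrize it by $x\in K$ as $\theta=\theta^\circ+x+\chi(x)$, $\Delta=\Delta(x)$, with $\chi(x)\in K^\perp$. The derivatives of $\chi$ and $\Delta$ are $O(|x|)$.

Write the map on $W$ as $x\mapsto x^+=x-Y(x)$, where $Y=O(|x|^2)$. Then

$$\Delta(x^+)=\theta(x^+)-\theta(x)=-Y+O(|x||Y|),\qquad \Delta(x)=\Delta(x^+)+O(|x||Y|).$$

So (2.1) gives $\alpha\nabla E=(1-\beta)Y+O(|x||Y|)$. In particular the component of $\nabla E$ in $K^\perp$ is $O(|x||Y|)$. Since the Hessian is invertible on $K^\perp$, we get $\chi-\psi=O(|x||Y|)$, and hence $\nabla E=\nabla\bar E(x)+O(|x||Y|)$. With $\eta=\alpha/(1-\beta)$ we conclude that

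$$Y=\eta\nabla\bar E+O(|x||\nabla\bar E|)=\eta\nabla p+O(|x|^\nu). \tag{A.1}$$

For the flow, the same calculation gives $\dot x=-\nabla\bar E+O(|x||\nabla\bar E|)$. Since $\nabla^2\bar E=O(|x|)$, its time-one map satisfies (A.1) with $\eta=1$. The maps of the flow are local diffeomorphisms, so it needs no argument about horizontal subspaces. The remaining steps cover both cases.

*Step 3: a converging orbit has a limiting shape.* Let $x_t\to0$ be an orbit on $W$ other than the fixed point, and put $\kappa=1/(\nu-2)$. For large $t$, (A.1) and (T1) give

$$\bar E(x_t)-\bar E(x_{t+1})\ge\tfrac\eta2|\nabla\bar E(x_t)|^2\ge k|\bar E(x_t)|^{2-2/\nu}.$$

So $\bar E(x_t)$ decreases to zero and is $O(t^{-\nu\kappa})$. Theorem A.2, with $\gamma=1-1/\nu$, bounds the remaining length and gives $|x_t|\le C\bar E(x_t)^{1/\nu}\le Ct^{-\kappa}$.

On the other hand, $|x_{t+1}|\ge|x_t|-C|x_t|^{\nu-1}$. So $|x_t|^{2-\nu}$ grows by at most a constant per step, and $|x_t|\ge kt^{-\kappa}$.

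Thus $Z_t=t^\kappa x_t$ is bounded and stays away from zero. By (A.1),

$$Z_{t+1}=Z_t-\frac1t\big(\nabla\Phi(Z_t)+O(t^{-\kappa})\big),\qquad \Phi(Z)=\eta p(Z)-\frac\kappa2|Z|^2 .$$

Put $g_t=|\nabla\Phi(Z_t)|+t^{-\kappa}$ and $V_t=\Phi(Z_t)+C_2t^{-2\kappa}$. For a sufficiently large constant $C_2$ and all large $t$, Taylor's formula gives $V_t-V_{t+1}\ge kg_t^2/t$. So $V_t$ decreases to a limit $V_\infty$.

Apply the inequality of Łojasiewicz near a compact part of the level set $\Phi=V_\infty$ that contains all limit points of $Z_t$. It gives $(V_t-V_\infty)^\gamma\le Cg_t$ for some $\gamma\in[\frac12,1)$. By theorem A.2, $\sum g_t/t<\infty$. Hence $Z_t$ converges to some $Z\ne0$ with $\nabla\Phi(Z)=0$.

Euler's identity gives $\eta\nu p(Z)=\kappa|Z|^2>0$. By (T2), $\nabla^2p(Z)$ has a negative eigenvalue.

*Step 4: each limiting shape is unstable.* Since the rank of the Hessian is constant on $S$, the manifold $W$ is also a centre manifold at every nearby point of $S$. So steps 2 and 3 apply at each of these points. Also $\dim S<\dim W$, because $p\ne0$. Thus the fixed points in $S$ form a null set in $W$.

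Choose one chart $(\sigma,\omega)$ on $W$ in which $S$ is given by $\omega=0$, and again write the map as the identity minus $Y$. By (A.1), $Y$ vanishes to order $\nu-1$ along $S$. Therefore

$$DY(\sigma,\omega)=H(\sigma,\omega)+O(|\omega|^{\nu-1}), \tag{A.2}$$

where the matrix $H$ is continuous, and homogeneous of degree $\nu-2$ in $\omega$.

By step 3, for every nonconstant orbit that converges to a point of $S$, the rescaled position $(\sigma_t,t^\kappa\omega_t)$ has a limit. Let $H^\circ$ be the value of $H$ at this limit. A change of chart acts on the lowest part of $Y$ by linear conjugation, so $H^\circ$ is similar to $\eta\nabla^2p(Z)$.

Choose an inner product for which $H^\circ$ is symmetric. Let $F\ne0$ be the sum of its eigenspaces with negative eigenvalues, and let $-b$ be the largest negative eigenvalue. By (A.2), there are a ball $\mathcal B$ about the limit and a time $T_0>\|H^\circ\|$ such that

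$$\|t\,DY(\sigma,\omega)-H^\circ\|\le b/4\qquad\text{whenever } t\ge T_0 \text{ and } (\sigma,t^\kappa\omega)\in\mathcal B .$$

Fix $T\ge T_0$. Consider two distinct orbits whose rescaled positions lie in $\mathcal B$ for all $t\ge T$. Since $\mathcal B$ is convex, their difference satisfies

$$\delta_{t+1}=\delta_t-\frac1t(H^\circ+R_t)\delta_t,\qquad \|R_t\|\le b/4 .$$

Split it as $\delta_t=\delta_t'+\delta_t''$ with $\delta_t'\in F$ and $\delta_t''\perp F$. If $|\delta_t'|\ge|\delta_t''|$, then

$$|\delta_{t+1}'|\ \ge\ \Big(1+\frac b{2t}\Big)|\delta_t'|\ \ge\ |\delta_{t+1}''| .$$

The inequality $|\delta'|\ge|\delta''|$ would then persist, and $|\delta_t'|$ would tend to infinity. This is impossible, since both orbits are bounded. Hence $|\delta_T'|<|\delta_T''|$.

So the positions at time $T$ of all these orbits lie in a Lipschitz graph over a subset of $F^\perp$. Such a graph is a null set, and so is its preimage under $T$ steps of the map. Countably many balls $\mathcal B$ cover all possible limits, and there are countably many times $T$. This completes the proof. ❑
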